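# Continuum limits of optimal transport problems regularized via Bregman divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite set, regularizing an optimal transport problem by a suitable Bregman divergence makes the error decay faster than exponentially. We ask what this regularization becomes when the finite sets are ever finer discretizations of measures on Euclidean space. We determine the generating functions for which a nondegenerate limit exists for all marginals with local dimension bounded away from zero. The limit is an entropic problem whose regularization parameter varies in space as a power of the sum of the two local dimensions. We also characterize faster-than-exponential decay by the slowness with which the plans approach entropic ones, and compute the error on a fine grid.

## 1. Introduction

A transport problem on Euclidean space is often solved by collecting the mass in the cells of a grid and regularizing the resulting linear program. This paper studies the effect of refining the grid when the regularizer is a Bregman divergence.

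Let $x\in\mathbb R^I$ and $y\in\mathbb R^J$ be probability vectors with positive entries. Let $\Pi(x,y)$ be the set of nonnegative matrices $\Pi=(\pi_{ij})$ with row sums $x$ and column sums $y$. We call $U$ a *generator* if it is continuous and strictly convex on $[0,1]$ and belongs to $C^1((0,1])$. Put
$$
d_U(r,r_0):=U(r)-U(r_0)-(r-r_0)U'(r_0),\qquad D_U(\Pi,x\otimes y):=\sum_{i,j}d_U(\pi_{ij},x_iy_j).
$$
For $C=(c^{ij})\in\mathbb R^{I\times J}$ and $\varepsilon>0$, let $\Pi^U(C,x,y,\varepsilon)$ be the unique minimizer of
$$
\inf_{\Pi\in\Pi(x,y)}\big(\langle C,\Pi\rangle+\varepsilon D_U(\Pi,x\otimes y)\big).\tag{1.1}
$$
The generator $U_o(r):=r\log r$ gives the Kullback–Leibler divergence. Morikuni, Sakakibara and Takatsu [12] introduced the following class.

**Assumption 1.1.** The generator $U$ belongs to $C^2((0,1))$, the function $rU''(r)$ is positive and non-decreasing on $(0,1)$, and $U'(0+)=-\infty$.

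For fixed data and small $\varepsilon$, they bound the error in the transport cost by $\Delta\, e_U(-\Delta/\varepsilon+A)$, where $e_U:=(U')^{-1}$ and the constants $\Delta>0$ and $A$ do not depend on $\varepsilon$ [12, Theorem 1.7]. We call $U$ *superexponential* if this bound beats every exponential, that is, if $\tau^{-1}\log e_U(\tau)\to\infty$ as $\tau\to-\infty$. Their main example is the incomplete gamma family, given by
$$
U_\alpha'(r)=1-\frac{(-\log r)^\alpha}{\Gamma(\alpha+1)},\qquad \alpha\in(0,1].
$$
It is superexponential for $\alpha<1$.

We now refine the finite sets. Fix $d\in\mathbb N$, compactly supported probability measures $\mu,\nu$ on $\mathbb R^d$, and $c\in C(\mathbb R^d\times\mathbb R^d)$. The *cubes of level $n$* are the sets $2^{-n}(k+[0,1)^d)$ with $k\in\mathbb Z^d$, and $Q_n(p)$ is the one containing $p$. Let $x^n,y^n$ list the positive masses of these cubes under $\mu,\nu$, and let $C_n$ list the values of $c$ at their lower corners. Writing $(\pi_{ij})=\Pi^U(C_n,x^n,y^n,\varepsilon)$, we denote by $\pi_n(c,\varepsilon)$ the transport plan between $\mu$ and $\nu$ whose density with respect to $\mu\otimes\nu$ is $\pi_{ij}/(x_i^ny_j^n)$ on the $(i,j)$-th product of cubes.

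**Definition 1.2.** A generator $U$ has a *continuum limit at $(\mu,\nu)$* if there is a positive sequence $(\varepsilon_n)$ such that, for every continuous $c$:

- (L1) $\pi_n(c,\varepsilon_n)$ converges weakly to a plan $\pi^c$;
- (L2) $\pi^{tc}\to\mu\otimes\nu$ weakly as $t\downarrow0$;
- (L3) $\pi^c\ne\mu\otimes\nu$, unless all transport plans have the same cost.

Conditions (L2) and (L3) say that the regularization becomes neither zero nor infinite. The sequence $(\varepsilon_n)$ may depend on $(\mu,\nu)$.

**Definition 1.3.** Let $\mathcal M$ be the set of compactly supported probability measures $\mu$ on $\mathbb R^d$ whose *local dimension*
$$
\dim_\mu(p):=\lim_{n\to\infty}\frac{\log\mu(Q_n(p))}{\log 2^{-n}}
$$
exists $\mu$-a.e. and is essentially bounded away from zero.

This class contains absolutely continuous measures, length measures on segments, and laws of numbers with independent biased binary digits. It is closed under finite mixtures.

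**Definition 1.4.** Set $\theta_U(s):=U'(e^{-s})-U'(e^{-s-1})$ for $s\ge0$. A generator $U$ is *of type $\alpha\in\mathbb R$* if
$$
\lim_{s\to\infty}\frac{U'(e^{-as+t})-U'(e^{-as})}{\theta_U(s)}=a^{\alpha-1}t\qquad\text{for all }a>0,\ t\in\mathbb R.\tag{1.2}
$$

For instance, $U_\alpha$ is of type $\alpha$. Put $\phi(r):=r\log r-r+1$. For a measurable function $T$ lying between two positive constants, consider
$$
\inf_\rho\int\big(c\rho+T\phi(\rho)\big)\,d(\mu\otimes\nu),\tag{1.3}
$$
where $\rho$ runs over the densities of transport plans with respect to $\mu\otimes\nu$. For constant $T$, this is the entropic problem.

Our first two results identify the limit and show that the condition on $U$ is necessary. They do not require Assumption 1.1.

**Theorem 1.5.** *Let $U$ be of type $\alpha$, let $\mu,\nu\in\mathcal M$, and let $\varepsilon_n\theta_U(n\log2)\to\lambda\in(0,\infty)$. Then, for every continuous $c$, the plans $\pi_n(c,\varepsilon_n)$ converge in total variation to the unique minimizer of (1.3) with*
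$$
T(p,q)=\lambda\big(\dim_\mu(p)+\dim_\nu(q)\big)^{\alpha-1}.\tag{1.4}
$$
*For some bounded measurable $u,v$, its density is*
$$
\rho(p,q)=\exp\left(\frac{u(p)+v(q)-c(p,q)}{T(p,q)}\right).\tag{1.5}
$$

**Theorem 1.6.** *A generator has a continuum limit at every pair in $\mathcal M\times\mathcal M$ if and only if it is of type $\alpha$ for some $\alpha\in\mathbb R$. In that case, each continuum limit at such a pair is given by (1.3)–(1.4) for some $\lambda>0$. The types occurring under Assumption 1.1 are exactly $\alpha\in[0,1]$.*

The third result relates refinement to the error estimate of [12]. With $x$ uniform on $2^n$ points, set
$$
\delta_n(U):=\inf_{\varepsilon>0}\ \sup_{\max|c^{ij}|\le1}\big\|\Pi^U(C,x,x,\varepsilon)-\Pi^{U_o}(C,x,x,1)\big\|_1,
$$
where $\|\cdot\|_1$ is the sum of the absolute values of the entries.

**Theorem 1.7.** *Under Assumption 1.1, we have $\liminf_{n\to\infty}n\,\delta_n(U)<\infty$, and the following are equivalent.*

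- (a) *$U$ is superexponential.*
- (b) *$\sum_n\delta_n(U)=\infty$.*
- (c) *$U$ has no continuum limit at some pair of atomless measures.*

We next place these results among earlier ones. The estimate of [12] extends Weed's estimate [16] for $U_o$. The authors of [12] show that, under Assumption 1.1, essentially only the Kullback–Leibler divergence is invariant under scaling of the data [12, Proposition 4.4]. They also name the passage to Euclidean space as a future direction.

For an $f$-divergence, which depends on the density ratio, this passage is well understood. The divergence is the supremum of its discretizations by the Gelfand–Yaglom–Perez theorem; see [8]. Di Marino and Gerolin [5] treat the continuous problem. Stability of the plans under approximation of the marginals is proved by Ghosal, Nutz and Bernton [7] for the entropy and by Bayraktar, Eckstein and Zhang [2] for a wide class of $f$-divergences. Lorenz and Mahler [10] discretize Orlicz regularizations, and Peyré [14] formulates a Bregman regularization directly on measures. In these works a continuous regularizer is given in advance. In (1.1), the function $U$ acts on the masses of the cells, so there is no such candidate.

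In statistical physics, Abe [1] argues that non-logarithmic entropies have no meaningful continuum limit. Hanel and Thurner [9] sort entropies by two asymptotic scaling exponents and obtain incomplete gamma functions as representatives. Their second exponent is the counterpart of our $\alpha$. Their classification concerns the scaling of the entropy, and not minimizers or the marginals. Entropic problems with a pair-dependent parameter appear in heteroskedastic matching models [6]. To our knowledge, neither (1.4) nor a characterization of the generators with a continuum limit has appeared before.

By Theorems 1.5 and 1.6, the family $U_\alpha$ and one endpoint $\alpha=0$ represent all generators under Assumption 1.1 that have limits throughout $\mathcal M$. For absolutely continuous marginals, all of them lead to the ordinary entropic problem. They differ only when the local dimension varies. By Theorem 1.7, every $U$ under Assumption 1.1 approaches the Kullback–Leibler regularization along a sequence of uniform grids. If $U$ is superexponential, however, $\delta_n(U)$ is not even $O(n^{-1-\eta})$ for any $\eta>0$.

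Section 2 collects preliminary facts. Sections 3, 4 and 5 prove Theorems 1.5, 1.6 and 1.7. Section 6 gives examples and the error on a fine grid, and Section 7 concludes. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Optimality conditions

For $(\pi_{ij})=\Pi^U(C,x,y,\varepsilon)$, set
$$
\rho_{ij}:=\frac{\pi_{ij}}{x_iy_j},\qquad L_{ij}(t):=\varepsilon\big(U'(x_iy_je^t)-U'(x_iy_j)\big)\quad\text{for }t\le-\log(x_iy_j).
$$

**Lemma 2.1.** *There exist $u\in\mathbb R^I$ and $v\in\mathbb R^J$ such that $z_{ij}:=u_i+v_j-c^{ij}$ equals $L_{ij}(\log\rho_{ij})$ whenever $\rho_{ij}>0$. For all $i,j,t$, the numbers $\rho_{ij}-e^t$ and $z_{ij}-L_{ij}(t)$ have the same sign. If $U'(0+)=-\infty$, then all $\rho_{ij}$ are positive.*

Comparing the minimizers for two parameters shows that $\langle C,\Pi^U(C,x,y,\varepsilon)\rangle$ is non-decreasing in $\varepsilon$.

A transport plan with a density of the form (1.5) is the unique minimizer of (1.3). Indeed, $u+v$ has the same integral under all transport plans, and (1.5) is the unique pointwise minimizer of $r\mapsto(c-u-v)r+T\phi(r)$.

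### 2.2. On Definition 1.4

We use the following facts from Karamata's theory [3, Theorems 1.4.1 and 1.5.2, Proposition 1.3.6]. Let $f$ be positive and measurable. Suppose that $f(as)/f(s)$ has a limit in $(0,\infty)$ as $s\to\infty$ for all $a$ in a set of positive measure. Then there is $\gamma\in\mathbb R$ such that $f(as)/f(s)\to a^\gamma$ locally uniformly in $a\in(0,\infty)$, and $\log f(s)/\log s\to\gamma$. Such an $f$ is called *regularly varying of index $\gamma$*.

For $U\in C^2((0,1))$, put $g(s):=e^{-s}U''(e^{-s})$, so that
$$
U'(e^{-s+t})-U'(e^{-s})=\int_{s-t}^sg(\sigma)\,d\sigma.\tag{2.1}
$$

**Lemma 2.2.** *A generator $U$ is of type $\alpha$ if and only if $\theta_U$ is regularly varying of index $\alpha-1$ and (1.2) holds for $a=1$. The convergence in (1.2) is then locally uniform in $(a,t)$. If $U\in C^2((0,1))$ and $g$ is regularly varying of index $\alpha-1$, then $U$ is of type $\alpha$.*

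### 2.3. On Assumption 1.1

For a generator in $C^2((0,1))$, Assumption 1.1 says that $g$ is positive and non-increasing with $\int^\infty g=\infty$. For $\tau=U'(e^{-s})$, we have
$$
\frac{\log e_U(\tau)}{\tau}=\frac{s}{\int_0^sg-U'(1)}\longrightarrow\frac1{g(\infty)}\qquad(s\to\infty).
$$
Thus $U$ is superexponential if and only if $g(\infty)=0$.

Moreover, $\theta_U$ is non-increasing and $\sum_k\theta_U(k)=\infty$. Hence the type of $U$, if it exists, lies in $[0,1]$. For $U_\alpha$ we have $g(s)=s^{\alpha-1}/\Gamma(\alpha)$. For $U'(r)=-\log(1-\log r)$ we have $g(s)=(1+s)^{-1}$, which gives type $0$. This proves the last assertion of Theorem 1.6.

## 3. Proof of Theorem 1.5

Two difficulties arise. We have no control on $U$ at cells of atypical mass, and $T$ is only measurable, so the potentials need not be equicontinuous. We therefore bound the potentials on most rows and columns only, and then use monotonicity.

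Let $(X,\mu)$ and $(Y,\nu)$ be probability spaces. For each $n$, take finite measurable partitions of them, up to null sets, with positive masses $x^n$ and $y^n$. We identify vectors and matrices with step functions. Let $\rho_n$ and $L_{ij}$ be the objects of Subsection 2.1 for $(C_n,x^n,y^n,\varepsilon_n)$. We often omit the index $n$.

**Proposition 3.1.** *Suppose that the following hold for some constants $B$ and $K\ge1$.*

- (H1) *$|C_n|\le B$, and $C_n\to c$ in measure.*
- (H2) *There are sets $\mathcal I_n$ of rows and $\mathcal J_n$ of columns whose masses tend to $1$, and matrices $T_n$ with entries in $[K^{-1},K]$ converging in measure to $T$. Uniformly for $(i,j)\in\mathcal I_n\times\mathcal J_n$ and for $t$ in bounded sets, $x_iy_j\to0$ and $L_{ij}(t)-T_{n,ij}\,t\to0$.*

*Then $\rho_n$ converges in $L^1(\mu\otimes\nu)$ to the unique minimizer of (1.3), which has the form (1.5).*

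*Proof.* Call the indices in $\mathcal I_n$ and $\mathcal J_n$ *good*. Fix $R\ge1$ and $M\ge0$. By Lemma 2.1 and (H2), for large $n$ and all good $i,j$,
$$
\begin{aligned}
\rho_{ij}\le R&\ \Rightarrow\ z_{ij}\le K\log R+1,&\quad z_{ij}\le M&\ \Rightarrow\ \rho_{ij}\le e^{K(M+1)},\\
\rho_{ij}\ge R^{-1}&\ \Rightarrow\ z_{ij}\ge-K\log R-1,&\quad z_{ij}\ge-M&\ \Rightarrow\ \rho_{ij}\ge e^{-K(M+1)}.
\end{aligned}\tag{3.1}
$$
We apply (3.1) with finitely many values of $R$ and $M$, all independent of $n$.

Let $\mathcal I_n'$ consist of the good $i$ with $\sum_{j\in\mathcal J_n}y_j\rho_{ij}\ge1/2$. Any other good row sends at least half of its mass outside $\mathcal J_n$. Hence the mass of $\mathcal I_n'$ tends to $1$. Define $\mathcal J_n'$ symmetrically.

*Step 1: bounds on the potentials.* Shift $u$ and $v$ by opposite constants so that both $\{v_j\ge0\}$ and $\{v_j\le0\}$ have mass at least $1/2$. Put $M_1:=K\log4+1+B$, and let $n$ be large.

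Let $i$ be good. The columns with $\rho_{ij}>4$ have mass at most $1/4$, so some good $j$ satisfies $v_j\ge0$ and $\rho_{ij}\le4$. Therefore $u_i\le M_1$.

Choose $j_0\in\mathcal J_n'$ with $v_{j_0}\le0$. For good $i$ we have $z_{ij_0}\le M_1+B$, and so $\rho_{ij_0}\le R_1:=e^{K(M_1+B+1)}$. Since $\sum_{i\in\mathcal I_n}x_i\rho_{ij_0}\ge1/2$, the set
$$
S:=\{i\in\mathcal I_n\mid\rho_{ij_0}\ge1/4\}
$$
has mass at least $1/(4R_1)$. By (3.1), $u_i\ge-M_1$ for $i\in S$.

Let $j$ be good. As $\sum_{i\in S}x_i\rho_{ij}\le1$, some $i\in S$ satisfies $\rho_{ij}\le4R_1$. Therefore
$$
v_j\le M_2:=K\log(4R_1)+1+B+M_1.
$$

Finally, each $i\in\mathcal I_n'$ admits a good $j$ with $\rho_{ij}\ge1/2$, which gives $u_i\ge-M_1-M_2$. In the same way, $v_j\ge-2M_1$ for $j\in\mathcal J_n'$.

*Step 2: convergence.* Let $\bar u_n$ and $\bar v_n$ equal the potentials on $\mathcal I_n'$ and $\mathcal J_n'$, and zero elsewhere. Set
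$$
\bar z_n:=\bar u_n+\bar v_n-C_n,\qquad\bar\rho_n:=\exp(\bar z_n/T).
$$
By Step 1, $|\bar z_n|\le M$ for a constant $M$. On $\mathcal I_n'\times\mathcal J_n'$, (3.1) bounds $|\log\rho_n|$, and (H2) then gives $\log\rho_n=\bar z_n/T_n+o(1)$ uniformly. The complement of this rectangle has mass $o(1)$ under every transport plan. Hence $\|\rho_n-\bar\rho_n\|_{L^1}\to0$.

Since $\rho_n$ and $\rho_{n'}$ have the same marginals,
$$
\int(\rho_n-\rho_{n'})(\bar z_n+C_n-\bar z_{n'}-C_{n'})\,d(\mu\otimes\nu)=0.
$$
The second factor is uniformly bounded, so we may replace $\rho$ by $\bar\rho$ at a cost of $o(1)$. As $n,n'\to\infty$, we obtain
$$
K^{-1}e^{-KM}\|\bar z_n-\bar z_{n'}\|_{L^2}^2\le\int(\bar\rho_n-\bar\rho_{n'})(\bar z_n-\bar z_{n'})=-\int(\bar\rho_n-\bar\rho_{n'})(C_n-C_{n'})+o(1)\to0.
$$
Thus $\bar z_n$ converges in $L^2$ to a bounded $z$, and $\rho_n\to\exp(z/T)$ in $L^1$. The limit is the density of a transport plan.

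Functions of the form $f=u+v$ are characterized by the identity
$$
f(p,q)=\int f(p,\cdot)\,d\nu+\int f(\cdot,q)\,d\mu-\int f\,d(\mu\otimes\nu),
$$
which passes to $L^2$ limits. Hence $z+c=u+v$ with bounded $u,v$. Subsection 2.1 completes the proof. ∎

*Proof of Theorem 1.5.* Only $O(2^{nd})$ cubes of level $n$ have positive mass. Those of mass below $2^{-n(d+\eta)}$ thus have total mass $O(2^{-n\eta})$. Hence both local dimensions lie a.e. in $[b,d]$ for some $b>0$.

Put $s:=n\log2$ and write $x_i=e^{-a_is}$, $y_j=e^{-a_j'\,s}$. Call $i$ good if $a_i\in[b/2,d+1]$, and likewise for $j$. Set $T_{n,ij}:=\lambda(a_i+a_j')^{\alpha-1}$ for good $i,j$, and $T_{n,ij}:=\lambda$ otherwise. The masses of the good sets tend to $1$, and $T_n$ converges a.e. to (1.4). The local uniformity in Lemma 2.2 gives (H2), and the continuity of $c$ gives (H1). Proposition 3.1 applies. ∎

## 4. Proof of Theorem 1.6

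### 4.1. Sufficiency and the form of the limit

Let $U$ be of type $\alpha$. Theorem 1.5 gives (L1). If $\rho_t$ solves (1.3) for the cost $tc$, comparison with the density $1$ gives $\int T\phi(\rho_t)=O(t)$. Pinsker's inequality then yields (L2). If $\rho\equiv1$, then $c=u+v$ a.e. by (1.5). By continuity,
$$
c(p,q)+c(p',q')=c(p,q')+c(p',q)
$$
on the supports, so all plans have the same cost. This is (L3).

Now let $(\varepsilon_n)$ give an arbitrary continuum limit at $(\mu,\nu)\in\mathcal M\times\mathcal M$. Along a subsequence, $\lambda_n:=\varepsilon_n\theta_U(n\log2)$ tends to some $\lambda\in[0,\infty]$. Fix a cost $c$ that is not constant on the set of plans. A product of two continuous functions with mean zero and positive variance will do.

If $\lambda=\infty$, apply Proposition 3.1 to $\pi_n(c,\varepsilon_n)=\pi_n(c/\lambda_n,\varepsilon_n/\lambda_n)$. The limiting cost is zero, so $\pi^c=\mu\otimes\nu$, contrary to (L3).

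If $\lambda=0$, let $\rho$ solve (1.3)–(1.4) with $1$ in place of $\lambda$. For each $t>0$, eventually $\varepsilon_n/t\le\varepsilon_n/\lambda_n$. The monotonicity of the transport cost in $\varepsilon$ and $\rho\not\equiv1$ give
$$
\int c\,d\pi^{tc}\le\int c\rho\,d(\mu\otimes\nu)<\int c\,d(\mu\otimes\nu)\qquad\text{for all }t>0,
$$
contrary to (L2).

Hence $\lambda\in(0,\infty)$. Theorem 1.5, applied along the subsequence, identifies $\pi^c$ for every $c$.

### 4.2. Test pairs

Let $m$ be the atomless measure on $[0,\infty)$ with $m([s,s'])=U'(e^{-s})-U'(e^{-s'})$. For $s\ge\log2$, $\zeta\in[0,1)$ and $\tau\ge0$, put
$$
I_\zeta:=[-\log(1+\zeta),-\log(1-\zeta)],\qquad\Psi(s,\zeta):=\tfrac12m(s+I_\zeta),
$$
$$
\Xi(s,\tau):=\sup\{\zeta\in[0,1)\mid\Psi(s,\zeta)\le\tau\}.
$$
Since $I_\zeta+[-h,h]\subset I_{\zeta+2h}$ whenever $\zeta+2h<1$, we have
$$
|\Xi(s,\tau)-\Xi(s',\tau)|\le2|s-s'|.\tag{4.1}
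$$

A *profile* is a non-decreasing function $\xi:(0,\infty)\to(0,1]$ with $\xi(0+)=0$. Convergence to a profile means convergence at its continuity points. Profiles that agree off a countable set are identified.

Let $\kappa,\kappa_1,\kappa_2$ be probability measures on $[0,1)^d$, and let $\mathbf e$ be the first coordinate vector. Their *test pair* $(\mu,\nu)$ is defined as follows. The measure $\mu$ is the average of the translates of $\kappa_1$ by $\pm2\mathbf e$ and of $\kappa_2$ by $\pm4\mathbf e$. The measure $\nu$ is the average of the translates of $\kappa$ by $\pm2\mathbf e$.

A measure is *flat at level $n$* if all its cubes of level $n$ with positive mass have equal mass. If $\kappa$ and $\kappa_l$ are flat on $N$ and $N'$ cubes, then $x_iy_j=(8NN')^{-1}$ on all rows coming from $\kappa_l$.

**Lemma 4.1.** *Let $\kappa,\kappa_1,\kappa_2$ be flat at levels $n_k\to\infty$. Let $e^{-s_{l,k}}$ be the value of $x_iy_j$ at level $n_k$ on the rows coming from $\kappa_l$. If $(\varepsilon_n)$ gives a continuum limit at the test pair, then for $l=1,2$ the functions $t\mapsto\Xi(s_{l,k},t/\varepsilon_{n_k})$ converge everywhere to a profile.*

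The next lemma is a form of Khinchin's convergence of types. We combine it with Karamata's theorem, as is done in extreme value theory.

**Lemma 4.2.** *Let $\xi_k$ be non-decreasing functions on $(0,\infty)$ and let $\beta_k>0$. If both $\xi_k$ and $\xi_k(\beta_k\,\cdot)$ converge to profiles, then $\beta_k$ converges in $(0,\infty)$.*

The last lemma lets us probe $U$ at prescribed masses.

**Lemma 4.3.** *Let $n_k\in\mathbb N$ satisfy $n_{k+1}/n_k\to\infty$, and let $\sigma_k/(n_k\log2)\to b\in(0,1)$. There is a probability measure on $[0,1)\mathbf e$, of local dimension $b$ a.e., that is flat at level $n_k$ on $N_k$ cubes for all large $k$, where $\log N_k-\sigma_k\to0$.*

### 4.3. Necessity

Suppose that $U$ has a continuum limit at every pair in $\mathcal M\times\mathcal M$. Let $\mathcal L$ be the length measure on $[0,1)\mathbf e$. Fix a sequence $(\varepsilon_n)$ giving a continuum limit at the test pair with $\kappa=\kappa_1=\kappa_2=\mathcal L$. With $r_n:=(2n+3)\log2$, Lemma 4.1 shows that $\Xi(r_n,\cdot/\varepsilon_n)$ converges to a profile.

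For $a\in(1,2)$, call $(n_k,\sigma_k)$ an *$a$-sequence* if $n_k\to\infty$ and $\sigma_k/(n_k\log2)\to a$. Call it *lacunary* if also $n_{k+1}/n_k\to\infty$.

*Step 1: there is a profile $\xi_a$ such that every $a$-sequence satisfies*
$$
\Xi(\sigma_k,\cdot/\varepsilon_{n_k})\to\xi_a.\tag{4.2}
$$
First take a lacunary $a$-sequence. Let $\kappa_2$ be given by Lemma 4.3 for $b=a-1$ and the numbers $\sigma_k-(n_k+3)\log2$. Let $\kappa=\kappa_1=\mathcal L$. The test pair lies in $\mathcal M\times\mathcal M$, so some $(\varepsilon_n')$ gives a continuum limit at it. Here $s_{1,k}=r_{n_k}$ and $s_{2,k}=\sigma_k+o(1)$.

Lemma 4.1 with $l=1$ and Lemma 4.2 show that $\varepsilon_{n_k}/\varepsilon_{n_k}'$ converges in $(0,\infty)$. Lemma 4.1 with $l=2$ and (4.1) then show that the left side of (4.2) converges to a profile.

Any two lacunary $a$-sequences have subsequences that can be merged alternately into a lacunary $a$-sequence. Thus the profile depends only on $a$. Every subsequence of an arbitrary $a$-sequence has a lacunary subsequence, which proves (4.2).

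*Step 2: there is $\tau(a)\in(0,\infty)$ such that, for every $a$-sequence and every compact interval $A$,*
$$
\varepsilon_{n_k}m(\sigma_k+A)\to\tau(a)|A|.\tag{4.3}
$$
The function $F(\zeta):=\inf\{t>0\mid\xi_a(t)>\zeta\}$ is positive and non-decreasing for $\zeta>0$, and finite for small $\zeta$. Let $\zeta$ be a small continuity point of $F$. Then $\xi_a(t)>\zeta$ for $t>F(\zeta)$, and $\xi_a(t)<\zeta$ for $t<F(\zeta)$. For each $h\in\mathbb R$, the sequence $(n_k,\sigma_k+h)$ is again an $a$-sequence. Hence (4.2) and the definition of $\Xi$ give
$$
\varepsilon_{n_k}m(\sigma_k+h+I_\zeta)\to2F(\zeta)\qquad\text{for all }h\in\mathbb R.
$$
Put $\tau_\zeta:=2F(\zeta)/|I_\zeta|$. Packing and covering $A$ by adjacent translates of $I_\zeta$, we find
$$
\tau_\zeta(|A|-|I_\zeta|)\le\liminf_k\varepsilon_{n_k}m(\sigma_k+A)\le\limsup_k\varepsilon_{n_k}m(\sigma_k+A)\le\tau_\zeta(|A|+|I_\zeta|).
$$
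For $A=[0,1]$, the two middle terms are positive, finite and independent of $\zeta$. Thus $\tau_\zeta$ tends to some $\tau(a)\in(0,\infty)$ as $\zeta\downarrow0$ through continuity points. This proves (4.3).

*Step 3: conclusion.* Let $n(s):=\lfloor2s/(3\log2)\rfloor$ and $b\in(2/3,4/3)$. Along any sequence $s\to\infty$, the pairs $(n(s),bs)$ form a $3b/2$-sequence. Since $\theta_U(s)=m(s+[0,1])$, (4.3) gives
$$
\lim_{s\to\infty}\frac{U'(e^{-bs+t})-U'(e^{-bs})}{\theta_U(s)}=\frac{\tau(3b/2)}{\tau(3/2)}\,t\qquad\text{for }t\in\mathbb R.
$$
Taking $t=-1$ and using Karamata's theorem, we see that $\theta_U$ is regularly varying. Taking $b=1$ gives (1.2) for $a=1$. By Lemma 2.2, $U$ is of some type $\alpha$. Together with Subsections 2.3 and 4.1, this proves Theorem 1.6. ∎

## 5. Proof of Theorem 1.7

Suppose Assumption 1.1, and set
$$
s_n:=n\log4,\qquad\omega_n(t):=\log\frac{g(s_n-t)}{g(s_n+t)}.
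$$
The proof rests on a two-sided, non-asymptotic estimate.

**Lemma 5.1.** *There is an absolute constant $c_0>0$ such that*
$$
c_0\min\{1,\omega_n(\log2)\}\le\delta_n(U)\le8\,\omega_n(8)\qquad\text{for }n\ge7.
$$

*Proof of Theorem 1.7.* Since $8<6\log4$, telescoping gives
$$
\sum_{n=7}^N\omega_n(\log2)=\log\frac{g(s_7-\log2)}{g(s_N+\log2)},\qquad\sum_{n=7}^N\delta_n(U)\le96\log\frac{g(s_1)}{g(s_{N+6})}.
$$
With the lower bound of Lemma 5.1, this shows that $\sum_n\delta_n(U)=\infty$ if and only if $g(\infty)=0$. By Subsection 2.3, (a) and (b) are equivalent.

Since $\sum_Ng(s_N)=\infty$, we have $g(s_{N+6})\ge N^{-2}$ for infinitely many $N$. For these $N$, the second sum is at most $192\log N+O(1)$. Hence $\liminf_n n\,\delta_n(U)\le192$.

Suppose that $g(\infty)>0$ and that $\mu,\nu$ are atomless. Then $\max_{i,j}x_i^ny_j^n\to0$. By (2.1), Proposition 3.1 applies with $\varepsilon_n=1$ and $T\equiv g(\infty)$. Conditions (L2) and (L3) follow as in Subsection 4.1. Thus (c) implies (a).

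Suppose that $g(\infty)=0$. Choose $n_1<n_2<\cdots$ with $g(n_k\log2)/g(2k+4)\to0$. Let $\kappa=\kappa_2$ be the law of $\sum_k\eta_k2^{-n_k}\mathbf e$, where the $\eta_k$ are independent fair bits, and let $\kappa_1=\mathcal L$. The test pair is atomless, with
$$
s_{1,k}=(n_k+k+3)\log2,\qquad s_{2,k}=(2k+3)\log2.
$$
For $\zeta\in(0,1/2]$, the monotonicity of $g$ gives
$$
\frac{\Psi(s_{1,k},1/2)}{\Psi(s_{2,k},\zeta)}\le\frac{|I_{1/2}|}{|I_\zeta|}\cdot\frac{g(n_k\log2)}{g(2k+4)}\to0.
$$
Assume that $(\varepsilon_n)$ gives a continuum limit, and let $\xi_1,\xi_2$ be the profiles of Lemma 4.1. For $\zeta<\xi_2(1)$, eventually $\varepsilon_{n_k}\Psi(s_{2,k},\zeta)\le1$. Hence $\varepsilon_{n_k}\Psi(s_{1,k},1/2)\to0$. This forces $\xi_1\ge1/2$ everywhere, contradicting $\xi_1(0+)=0$. Thus (a) implies (c). ∎

## 6. Examples and comparison

### 6.1. The generators of Morikuni, Sakakibara and Takatsu

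Let $a>1$, and let $H$ be the inverse of $\tau\mapsto\frac12\operatorname{erfc}(-\tau/2)$. The Gaussian tail estimate gives $rH'(r)\sim(-\log r)^{-1/2}$ as $r\downarrow0$. Lemma 2.2 then determines the types of the examples in [12, Section 5].

| Generator | $U'(r)$, up to a constant | $g(s)$ as $s\to\infty$ | Type |
|---|---|---|---|
| Kullback–Leibler | $\log r$ | $1$ | $1$ |
| Scaled Fermi–Dirac | $\log(r/(a-r))$ | $\to1$ | $1$ |
| Incomplete gamma | $U_\alpha'(r)$ | $s^{\alpha-1}/\Gamma(\alpha)$ | $\alpha$ |
| Scaled complementary error function | $H(r/a)$ | $\sim s^{-1/2}$ | $1/2$ |

In particular, the complementary error function has the same continuum limits on $\mathcal M$ as $U_{1/2}$, for every $a$.

A generator with $U''(r)=r^{-q}$ and $q\ne1$ has no type, because the ratio in (1.2) for $a=1$ is a multiple of $e^{(1-q)t}-1$. Thus the Tsallis and quadratic Bregman regularizations have no continuum limit at some pair in $\mathcal M\times\mathcal M$.

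### 6.2. Histograms and samples

The dependence on dimension is visible without fractals. In $\mathbb R^2$, take the test pair in which $\kappa=\kappa_1$ is uniform on the unit square and $\kappa_2=\mathcal L$. Let $c_1,c_2$ be the costs defined in Appendix C. For $c=c_1+c_2$, the density (1.5) is
$$
\rho=1-\tanh\left(\frac{4^{1-\alpha}}\lambda\right)c_1-\tanh\left(\frac{3^{1-\alpha}}\lambda\right)c_2.
$$
An entropic plan for $c$ has two equal coefficients. Hence, for $\alpha\ne1$, this limit is not the entropic plan for any parameter.

Sampling behaves differently. Approximate $\mu$ and $\nu$ weakly by $N$ points of weight $1/N$ in a fixed compact set. Let $U$ be of type $\alpha$ and let $\varepsilon_N\theta_U(2\log N)\to\lambda\in(0,\infty)$. Then the plans converge weakly to the entropic plan with parameter $\lambda$.

To see this, use Skorokhod's theorem to realize the point sets as a.e. convergent step maps $P_N\to P$ and $P_N'\to P'$ on $[0,1]$. Proposition 3.1 applies with $T\equiv\lambda$ and the cost $c(P,P')$. The marginal constraints in (1.5) make $u$ a function of $P$ and $v$ a function of $P'$. The image of the limit under $(P,P')$ is therefore the entropic plan.

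So for $\alpha\ne1$, histograms and samples of the same marginals can lead to different limits.

### 6.3. The error on a fine grid

We finally keep $\varepsilon$ fixed. Let $c(p,q)=|p-q|^2$, and let $\mu,\nu$ have densities on $[0,1]^d$ that are bounded above and away from zero. Assume that the optimal map is $\nabla\varphi$, where $\varphi\in C^2(\mathbb R^d)$ and the eigenvalues of $\nabla^2\varphi$ lie between two positive constants. This holds, for example, if $\mu=\nu$.

Let $E(\lambda)$ be the value of (1.3) for $T\equiv\lambda$, and let $E(0)$ be the unregularized value. Under these hypotheses, [4, Theorem 2.2], which extends a result of Pal [13], gives a constant $A\in\mathbb R$ with
$$
E(\lambda)=E(0)+\frac d2\lambda\log\frac1\lambda+A\lambda+o(\lambda)\qquad(\lambda\downarrow0).\tag{6.1}
$$

**Proposition 6.1.** *In this setting, let $\alpha\in(0,1)$ and $\varepsilon>0$. As $n\to\infty$, with $I=J=2^{dn}$,*
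$$
\langle C_n,\Pi^{U_\alpha}(C_n,x^n,y^n,\varepsilon)\rangle-\min_{\Pi\in\Pi(x^n,y^n)}\langle C_n,\Pi\rangle\sim\frac d2\lambda_n,\qquad\lambda_n:=\frac{\varepsilon}{\Gamma(\alpha)(\log IJ)^{1-\alpha}}.
$$

The proof is in Appendix G. The quantity $d\lambda_n/2$ is the known asymptotic error of entropic regularization with parameter $\lambda_n$; see Malamut and Sylvestre [11]. Thus, for fixed $\varepsilon$ on a fine grid, the error of $U_\alpha$ is linear in $\varepsilon$. To leading order, its gain over the Kullback–Leibler divergence amounts to replacing $\varepsilon$ by $\lambda_n$.

## 7. Concluding remarks

We determined which Bregman regularizations have a continuum limit throughout $\mathcal M$. The limit retains a single number $\alpha$ from the generator, and this number acts only through the local dimensions of the marginals. Within the class of [12], superexponential decay on a fixed finite set is equivalent to a non-summable discrepancy from entropic plans under refinement.

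Several questions remain. Theorem 1.7(c) shows that the hypothesis on the local dimension cannot simply be dropped, but we have not treated dimensions that are positive and accumulate at zero. We have also not extended Proposition 6.1 to parameters that decrease like a power of the mesh size. Such an extension would connect it with the regime of [12].

## Appendix A. Proof of Lemma 2.1

Extend $U$ to $[0,\infty)$ by its tangent line at $1$. The objective in (1.1) is then finite and convex on the nonnegative orthant. The constraints are affine and hold at the interior point $x\otimes y$. Hence Lagrange multipliers $u,v$ exist [15, Theorem 28.2], and $\pi_{ij}$ minimizes
$$
r\mapsto\varepsilon d_U(r,x_iy_j)-z_{ij}r\qquad\text{on }[0,\infty).
$$
If $\pi_{ij}>0$, this gives $z_{ij}=L_{ij}(\log\rho_{ij})$. If $\pi_{ij}=0$, it gives $z_{ij}\le\inf_tL_{ij}(t)$, which is impossible when $U'(0+)=-\infty$. The assertion on signs follows because $L_{ij}$ is strictly increasing. ∎

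## Appendix B. Proof of Lemma 2.2

The case $t=-1$ of (1.2) says that $\theta_U$ is regularly varying of index $\alpha-1$. Conversely, the ratio in (1.2) equals
$$
\frac{U'(e^{-as+t})-U'(e^{-as})}{\theta_U(as)}\cdot\frac{\theta_U(as)}{\theta_U(s)}.
$$
If (1.2) holds for $a=1$, the first factor tends to $t$ as $as\to\infty$. It is monotone in $t$, so this convergence is locally uniform. The second factor tends to $a^{\alpha-1}$ locally uniformly by regular variation.

If $g$ is regularly varying, then $g(s+h)/g(s)\to1$ locally uniformly in $h$. By (2.1), $\theta_U\sim g$ and (1.2) holds for $a=1$. ∎

## Appendix C. Proof of Lemma 4.1

For $l=1,2$, let $f_l$ be continuous, equal to $\pm1$ on $\pm2l\mathbf e+[0,1]^d$, and zero on the two cubes belonging to the other value of $l$. Set $c_l(p,q):=-f_l(p)f_1(q)$.

Consider the cost $t_1c_1+t_2c_2$ with $t_1,t_2\ge0$ at level $n_k$. Problem (1.1) is invariant under permutations of the rows or columns within one translate. It is also invariant under the simultaneous exchange of all positive and negative translates. By uniqueness and the row constraints, the optimal density is $1-\zeta_1c_1-\zeta_2c_2$ with $\zeta_l\in[-1,1]$.

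Every density of this form is feasible, and its objective value is
$$
\frac12\sum_{l=1}^2\left(-t_l\zeta_l+\varepsilon_{n_k}\int_0^{|\zeta_l|}\Psi(s_{l,k},\zeta)\,d\zeta\right).
$$
Hence $\zeta_l=\Xi(s_{l,k},t_l/\varepsilon_{n_k})$.

By (L1) for the cost $tc_l$, the numbers $\Xi(s_{l,k},t/\varepsilon_{n_k})$ converge to some $\xi_l(t)$, and $\pi^{tc_l}=(1-\xi_l(t)c_l)\,\mu\otimes\nu$. The function $\xi_l$ is non-decreasing. Condition (L2) gives $\xi_l(0+)=0$. The plans $(1\pm c_l)\,\mu\otimes\nu$ have different costs, so (L3) gives $\xi_l>0$. ∎

## Appendix D. Proof of Lemma 4.2

Let $\xi$ and $\tilde\xi$ be the two limits. If $\beta_k\to0$ along a subsequence, then $\tilde\xi\le\xi(0+)=0$. If $\beta_k\to\infty$ along a subsequence, then $\tilde\xi(0+)\ge\sup\xi>0$. Both are impossible.

Each limit point $\beta\in(0,\infty)$ satisfies $\tilde\xi(t)=\xi(\beta t)$ off a countable set. Two limit points $\beta<\beta'$ would give $\xi(t)=\xi((\beta/\beta')^jt)$ for all $j\in\mathbb N$ and all $t$ off a countable set. Letting $j\to\infty$ gives $\xi(t)=0$, a contradiction. ∎

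## Appendix E. Proof of Lemma 4.3

Set $n_0:=0$ and $N_0:=1$, and define
$$
R_k:=\lceil e^{\sigma_k}/N_{k-1}\rceil,\qquad N_k:=R_kN_{k-1},\qquad\ell_k:=\lceil\log_2R_k\rceil,\qquad D_k:=n_k-n_{k-1}.
$$
As long as $N_{k-1}\le2^{n_{k-1}}$ and $\sigma_k\ge0$, we have
$$
\frac{\sigma_k}{\log2}-n_{k-1}\le\ell_k\le\frac{\sigma_k}{\log2}+2.
$$
Discard finitely many terms before starting the construction. Induction then gives $1\le\ell_k\le D_k$ and $N_k\le2^{n_k}$ for all $k$. Also, $\ell_k/D_k\to b$. Since $e^{\sigma_k}\le N_k<e^{\sigma_k}+N_{k-1}$, we have $\log N_k-\sigma_k\to0$.

In a binary word of length $D_k$, call the positions $\lceil lD_k/\ell_k\rceil$, $1\le l\le\ell_k$, *free*. Choose a set $W_k$ of $R_k$ words that vanish at all other positions, including every such word whose last free digit is $0$. This is possible since $2^{\ell_k-1}<R_k\le2^{\ell_k}$.

Concatenate independent uniform words from $W_1,W_2,\dots$, and take the law of the number with these binary digits. Almost surely the digits are not eventually $1$, so prefixes correspond to dyadic intervals. The law is flat on $N_k$ intervals at level $n_k$.

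A prefix of length $j$ of a word in $W_k$ has $l=\lfloor j\ell_k/D_k\rfloor$ free positions. Its probability lies in $[2^{-l-1},2^{-l+1}]$. Hence, for $n_{k-1}<n\le n_k$, every interval of level $n$ with positive mass $w$ satisfies
$$
-\log_2w=\log_2N_{k-1}+(n-n_{k-1})\frac{\ell_k}{D_k}+O(1)=bn+o(n).
$$
The local dimension is therefore $b$ almost everywhere. ∎

## Appendix F. Proof of Lemma 5.1

Here all $L_{ij}$ equal $L(t)=\varepsilon\int_{s_n-t}^{s_n}g$, and all $\rho_{ij}$ are positive. Let $\rho^o$ be the density of $\Pi^{U_o}(C,x,x,1)$. Integrals are taken with respect to $x\otimes x$.

*Upper bound.* Put $\omega:=\omega_n(8)$. Since $\delta_n(U)\le2$, we may assume $\omega\le\log2$. Take $\varepsilon=1/g(s_n)$, so that
$$
e^{-\omega}\le L(t)/t\le e^\omega\qquad\text{for }0<|t|\le8.
$$
Given $(i,j)$, choose $i'$ with $\rho_{i'j}\le1$, and then $j'$ with $\rho_{ij'}\le\rho_{i'j'}$. We obtain
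$$
z_{ij}\le z_{ij}-z_{i'j}-z_{ij'}+z_{i'j'}\le4,
$$
because the potentials cancel. Similarly, $z_{ij}\ge-4$. Hence $|\log\rho_{ij}|\le8$, and
$$
|\log\rho_{ij}-z_{ij}|\le4(e^\omega-1)\le8\omega.
$$
The difference $z-\log\rho^o$ is a function of $i$ plus a function of $j$. By Pinsker's inequality,
$$
\|\rho-\rho^o\|_{L^1}^2\le\int(\rho-\rho^o)(\log\rho-\log\rho^o)=\int(\rho-\rho^o)(\log\rho-z)\le8\omega\|\rho-\rho^o\|_{L^1}.
$$

*Lower bound.* Let
$$
(r_0,\dots,r_7):=(3,\ 2.5,\ 0.45,\ 0.41,\ 0.41,\ 0.41,\ 0.41,\ 0.41),
$$
which has mean $1$. Set $c^{ij}:=\log(3/r_k)-1\in[-1,1]$ for $i-j\equiv k\pmod8$. Then $\rho^o_{ij}=r_k$.

Let $\varepsilon>0$ be arbitrary. By symmetry and uniqueness, $\rho_{ij}=\rho_k$ also depends only on $k$. The matrix $u_i+v_j=L(\log\rho_k)+c^{ij}$ has equal row averages and equal column averages, so it is constant. Thus $L(\log\rho_k)-\log r_k$ does not depend on $k$.

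The distance between the two plans is $\delta:=\frac18\sum_k|\rho_k-r_k|$. If $\delta\le10^{-3}$, then $\rho_0>\rho_1>2$ and $\rho_3<\rho_2<1/2$. Since $L'(t)=\varepsilon g(s_n-t)$ is non-decreasing, the mean value theorem gives
$$
\varepsilon g(s_n-\log2)\le\frac{\log(r_0/r_1)}{\log(\rho_0/\rho_1)},\qquad\varepsilon g(s_n+\log2)\ge\frac{\log(r_2/r_3)}{\log(\rho_2/\rho_3)}.
$$
Both right sides are $e^{O(\delta)}$ with absolute constants. Therefore either $\delta>10^{-3}$ or $\omega_n(\log2)=O(\delta)$. ∎

## Appendix G. Proof of Proposition 6.1

Put $s:=\log IJ$, so that $\lambda_n=\varepsilon g(s)$. Each $w=x_iy_j$ satisfies $-\log w=s+O(1)$. For $0\le\rho\le1/w$,
$$
\frac{d_{U_\alpha}(w\rho,w)}{w\,g(s)}=\int_1^\rho\frac{g(-\log(wr))}{g(s)}\,\frac{\rho-r}{r}\,dr,\qquad\phi(\rho)=\int_1^\rho\frac{\rho-r}{r}\,dr.
$$
There is $\eta_n=O(n^{-1}\log n)$ such that the ratio of the values of $g$ is at least $1-\eta_n$ for $r\ge1/n$, and at most $1+\eta_n$ for $r\le n^d$. The range $r<1/n$ contributes at most $1/n$ to $\phi(\rho)$. Consequently, omitting the arguments $(\Pi,x^n\otimes y^n)$,
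$$
\varepsilon D_{U_\alpha}\ge\lambda_n\big((1-\eta_n)D_{U_o}-n^{-1}\big)
$$
for every plan, and $\varepsilon D_{U_\alpha}\le\lambda_n(1+\eta_n)D_{U_o}$ for plans of density at most $n^d$.

Let $\rho$ be the continuous entropic minimizer with parameter $\lambda$. The marginal constraint gives $v=-\lambda\log\int e^{(u-c)/\lambda}\,d\mu$, so $\log\rho(p,\cdot)$ is $O(1/\lambda)$-Lipschitz. Since $\int\rho(p,\cdot)\,d\nu=1$, it follows that $\rho=O(\lambda^{-d})$. For $\lambda$ comparable to $\lambda_n$ and large $n$, this is at most $n^d$. Averaging over cubes preserves this bound and does not increase the entropy.

Fix $t>0$, and let $V_n(t)$ be the value of (1.1) with parameter $t\varepsilon$. The preceding estimates give
$$
E\big(t\lambda_n(1-\eta_n)\big)-\frac{t\lambda_n}{n}-O(2^{-n})\le V_n(t)\le E\big(t\lambda_n(1+\eta_n)\big)+O(2^{-n}).
$$
As $\eta_n\log\lambda_n\to0$, (6.1) yields
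$$
V_n(t)=E(0)+\frac d2t\lambda_n\log\frac1{t\lambda_n}+At\lambda_n+o(\lambda_n).
$$

We now use the standard argument for differentiating a concave function. Let $P_n$ be the transport cost of the minimizer for $t=1$. Testing with this plan gives $V_n(t)\le P_n+t(V_n(1)-P_n)$, and hence
$$
(1-t)\big(P_n-E(0)\big)\ge\frac d2\lambda_n\,t\log\frac1t+o(\lambda_n).
$$
Divide by $(1-t)\lambda_n$, let $n\to\infty$, and then let $t\to1$ from either side. This gives $P_n-E(0)\sim d\lambda_n/2$. Finally, $\min_\Pi\langle C_n,\Pi\rangle=E(0)+O(2^{-n})$. ∎
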